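# Norm Estimation with Limited Adaptivity: An Exponential Round Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a norm $\|x\|$ on $\mathbb{R}^n$ from linear measurements taken in rounds, and ask how much one more round can be worth. For sparse recovery, all rounds together save at most a logarithmic factor. We show that for norms a single round can give an exponential saving.

For all fixed integers $R\ge1$ and $\Delta\ge2$, we construct an explicit norm that can be $1.1$-approximated with $O(\log n)$ measurements in $R+1$ rounds, while a $\Delta$-approximation in $R$ rounds takes $n^{1-1/\Delta}$ measurements. The lower bound also holds for arbitrary turnstile streaming algorithms on streams of polynomial length. Thus $R+1$ passes need $O(\log^2 n)$ bits, and $R$ passes need $n^{1-1/\Delta}$.

We also determine, up to logarithmic factors, the worst-case accuracy lost by giving up adaptivity. For every norm, a constant-factor approximation from $m$ adaptive measurements implies an $O(m\log^2 n)$-approximation from $O(1)$ nonadaptive ones. For $m$ between polylogarithmic and a small power of $n$, there is a norm that $m$ measurements $2$-approximate in two rounds, but for which a nonadaptive $o(m/\log^3 n)$-approximation takes $n^{1/3}$ measurements.

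## 1 Introduction

An $R$-round algorithm learns about $x\in\mathbb{R}^n$ by observing $A_1x,\dots,A_Rx$, choosing each matrix after seeing the earlier answers. Its cost is the total number of rows. Rounds are expensive: each one is a pass over a stream, or a synchronization of a distributed system. It is therefore important to know what an additional round can buy.

Kamath and Price [KP19] studied this question for $k$-sparse recovery. For constant $R$ they proved an upper bound of $O(k\log^{1/R}(n/k)\log^*k)$ measurements, and a lower bound within the $\log^*k$ factor when $k$ is small. There, each round gives a modest improvement.

We consider the other basic use of linear measurements, norm estimation. An algorithm *$D$-approximates* a norm if, for every $x$, with probability at least $3/4$ its output $E$ satisfies
$$\|x\|\le E\le D\|x\|.$$
Exponential round hierarchies are known for problems built from pointers [NW93]. A norm, however, is convex and homogeneous, and the algorithm must work on every input. To our knowledge, no superpolynomial gap between two constant numbers of rounds was known for any norm. We show that such a gap occurs at every constant number of rounds.

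**Theorem 1.1.** *Fix $R\ge1$. For all sufficiently large $n$ and every integer $2\le\Delta\le(\log n)^{1/(4R+12)}$, there is an explicit norm on $\mathbb{R}^n$ with the following properties.*

1. *For $0<\epsilon\le1$, it can be $(1+\epsilon)$-approximated in $R+1$ rounds with $m=O(\epsilon^{-2}\Delta^{3R+13}\log n)$ measurements, and in $R+1$ passes over a turnstile stream with $O(m\log n)$ bits.*
2. *Every $R$-round $\Delta$-approximation uses at least $n^{1-1/\Delta}$ measurements. Every $R$-pass turnstile $\Delta$-approximation uses at least $n^{1-1/\Delta}$ bits.*

A turnstile stream here consists of $n^{O(1)}$ updates $x_i\leftarrow x_i+u$, with integers $|u|\le n^{O(1)}$. Implicit constants may depend on $R$, logarithms are binary, and algorithms are measurable. The largest permitted $\Delta$ separates polylogarithmic cost from $n^{1-o(1)}$.

The norm is the maximum of $\|x\|_2/(4\Delta)$ and the largest inner product of $x$ with a dictionary of unit vectors. Estimating it thus tests whether $x$ has a heavy hitter in that dictionary. In the standard basis, one round of Count-Sketch does this [CCF02].

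Next we ask how much approximation error makes adaptivity unnecessary.

**Theorem 1.2.** *If a norm on $\mathbb{R}^n$, $n\ge2$, can be $D$-approximated with $m$ measurements in any number of rounds, then it can be $O(Dm\log^2n)$-approximated with $O(1)$ nonadaptive measurements.*

**Theorem 1.3.** *There is $c>0$ such that, for all sufficiently large $n$ and every integer $2\le\Delta\le n^c$, some norm on $\mathbb{R}^n$ can be $2$-approximated in two rounds with $O(\Delta\log^3n)$ measurements, while a $\Delta$-approximation takes at least $n^{1/3}$ measurements in one round, or $n^{1/3}$ bits in one turnstile pass.*

So the factor $m$ in Theorem 1.2 is optimal up to logarithms in this range, even if polynomially many nonadaptive measurements are allowed. Theorem 1.2 is an existence statement and does not bound the cost of describing the sketch. The norms in Theorems 1.1 and 1.3 are constructed for the purpose.

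| Problem | Paper | With more rounds | With fewer rounds |
|---|---|---|---|
| 1-sparse recovery | [IPW11, PW13] | $O(\log^{1/(R+1)}n)$ in $R+1$ | $\Omega(\log^{1/R}n)$ in $R$ |
| Operator norm, $\sqrt n\times\sqrt n$ | Power method, [LW16] | $O(\sqrt n\log n)$ in $O(\log n)$ | $\Omega(n)$ in one |
| A norm, constant $\Delta$ | Theorem 1.1 | $O(\log n)$ in $R+1$ | $n^{1-1/\Delta}$ in $R$ |
| A norm, $\Delta\le n^c$ | Theorem 1.3 | $O(\Delta\log^3n)$ in two | $n^{1/3}$ in one |

Table 1: Numbers of measurements. In the last two rows, the lower bounds hold for approximation factor $\Delta$.

### 1.1 Related Work

Round tradeoffs for sparse recovery appear in [IPW11, PW13, KP19], and for matrix recovery in [KW23]. Krieg, Novak and Ullrich [KNU24] bound the gain from adaptivity for general linear recovery problems.

For constant-factor estimation of $\ell_p$ norms, a constant number of passes saves at most logarithmic factors [BJKS04, IW05]. Polynomial savings are known for Schatten norms [BCK+18], and larger ones under a promise that the matrix is sparse [BKKS20]. For earth mover's distance, [CJLW22] obtain a stronger guarantee in two passes than in one.

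Hierarchies for other problems are known in communication [NW93], streaming [GM08] and property testing [CG17]. The last is closest to our construction, since it also combines pointer following with codes.

Andoni, Krauthgamer and Razenshteyn [AKR15] proved that an $s$-bit sketch with approximation $D$ gives a linear embedding of the norm into $\ell_{1-\epsilon}$ with distortion $O(sD/\epsilon)$. Theorem 1.2 is the counterpart of their theorem for adaptive real-valued measurements. We include a direct proof so that it and Theorem 1.3 concern the same model.

We do not use the reductions from turnstile algorithms to linear sketches in [LNW14, AHLW16], which need very long streams.

### 1.2 Overview of Lower Bound

**The obstacle.** Suppose one part of $x$ holds a pointer, which tells the algorithm how to test a payload in another part. If their sum has large norm and the pointer does not, then the payload has large norm by the triangle inequality. The algorithm must then detect the payload without the pointer. So the payload has to carry its own pointer, in a form that survives large perturbations.

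**Problem instance.** We use nested codes. The positions are split into small groups, and the groups jointly encode an address $a_1$. This address specifies how to merge them into larger groups, which encode $a_2$, and so on. Each merged group is shared among its children so that any $k$ children look independent, as in Shamir's secret sharing [Sha79]. A codeword has large norm exactly when its last address $a_{R+1}$ is zero.

**One round.** In Boolean hidden matching and hypermatching [GKK+07, VY11], a short message says little about a random tuple of coordinates that its sender does not know. The proof uses the level-$d$ inequality [KKL88], as does ours. Here, though, anyone holding $x$ can decode every address and so knows the tuples. We therefore split $x$ into additive shares. We also add a little noise, and apply the inequality to the noise, whose distribution does not depend on the addresses.

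**Many rounds.** We track what all players other than $j$ know together. This does not increase while $j$ is silent. The key lemma shows that if one such coalition knows only $a_1,\dots,a_{r-1}$, then every other one knows only $a_1,\dots,a_r$. Each application uses up one independent layer of noise.

### 1.3 Overview of Upper Bound

Codewords with different addresses are nearly orthogonal. Any vector therefore correlates with only $O(\Delta^2)$ address sequences of each length. Once $a_1,\dots,a_{r-1}$ are known, the best correlation for each choice of $a_r$ is a sum over known small groups. Sampling these groups estimates all the sums at once. We keep a short list of candidates and extend it by one address per round.

## 2 The Norm

Throughout Sections 2–4, $R$ and $\Delta$ are as in Theorem 1.1. Set
$$\theta=\frac1{4\Delta},\qquad k=6(R+2)\Delta,$$
and let $q$ be the least prime with $q\ge8(k+2)/\theta^2$. Then
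$$q=O(\Delta^3),\qquad q^{R+3}=O(\log^{3/4}n).\tag{1}$$
Let $\ell$ be the largest integer with $q^{R+2+\ell}\le n$, and let $Z=\mathbb{F}_q^\ell$.

A *position* is a pair $(t,z)\in\mathbb{F}_q^{R+1}\times Z$. The number $N$ of positions satisfies $qN\le n<q^2N$. We index $qN$ of the coordinates of $\mathbb{R}^n$ by pairs (position, element of $\mathbb{F}_q$). A *word* is a function $w$ from positions to $\mathbb{F}_q$, and $e_w\in\{0,1\}^n$ is the indicator vector of its graph.

An *address* is a function $a:\mathbb{F}_q\to Z$. The set $\mathcal A$ of addresses has size $q^{q\ell}\le n^q$. For large $n$ we have $\binom\ell2\ge q\ell$. Use the $q\ell$ entries of $a$ as coefficients of distinct quadratic monomials to form a polynomial $h_a:Z\to\mathbb{F}_q$. By the Schwartz–Zippel lemma, two different $h_a$ agree on at most a $2/q$ fraction of $Z$.

**Definition 2.1.** *For $1\le r\le R+1$ and addresses $a_1,\dots,a_{r-1}$, let*
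$$u_r(t,z)=z-\sum_{i<r}a_i(t_{i+1}).$$
*A **level-$r$ group** is the set of positions with a given value of $(t_{r+1},\dots,t_{R+1},u_r)$. We call this value its **name**.*

A level-$r$ group has one position for each $(t_1,\dots,t_r)$, and so has $q^{r+1}$ coordinates. The level-$(r+1)$ group named $(t^*,u)$ is the union of $q$ *children*: the level-$r$ groups named
$$(\alpha,\ t^*,\ u+a_r(\alpha)),\qquad\alpha\in\mathbb{F}_q.\tag{2}$$

**Definition 2.2.** *The code $\mathcal C(a_1,\dots,a_r)$ consists of the words $w$ such that, on each level-$r$ group,*
$$w(t,z)=\sum_{i\le r}h_{a_i}(u_i(t,z))\,t_i^k+Q(t_1,\dots,t_r).$$
*Here $Q$ is a polynomial of degree less than $k$ in each variable, chosen separately for each group.*

In a uniformly random codeword, the polynomials $Q$ of different groups are independent and uniform.

**Lemma 2.3.** *The codes have the following properties.*

1. *$\mathcal C(a_1,\dots,a_{r+1})\subseteq\mathcal C(a_1,\dots,a_r)$.*
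2. *Uniform words from these two codes have the same distribution on any $k$ children of a level-$(r+1)$ group.*
3. *If $a\ne a'$ in $\mathcal A^r$, $w\in\mathcal C(a)$ and $w'\in\mathcal C(a')$, then $\langle e_w,e_{w'}\rangle\le\theta^2N/8$.*

*Proof.* On a level-$r$ group, $t_{r+1}$ and $u_{r+1}$ are constant. The term $h_{a_{r+1}}(u_{r+1})t_{r+1}^k$ can therefore be absorbed into $Q$, which gives part 1.

For part 2, write $Q=\sum_{i<k}Q_i(t_1,\dots,t_r)t_{r+1}^i$ with the $Q_i$ independent and uniform. Vandermonde matrices are invertible, so the restrictions of $Q$ to any $k$ values of $t_{r+1}$ are independent and uniform.

For part 3, by part 1 we may assume that $a$ and $a'$ differ only in their last address. They then define the same level-$r$ groups. On each group, $w-w'$ equals $(h_{a_r}(u_r)-h_{a'_r}(u_r))t_r^k$ plus terms of lower degree in $t_r$. The leading coefficient vanishes on at most a $2/q$ fraction of the groups. On every other group, $w-w'$ vanishes on at most a $k/q$ fraction of the positions. Finally, $(k+2)/q\le\theta^2/8$. □

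**Definition 2.4.** *For a sequence $a$ of addresses, let*
$$S_a(x)=\frac1{\sqrt N}\max_{w\in\mathcal C(a)}\sum_{p}|x_{p,w(p)}|,$$
*where $p$ ranges over positions. The norm of Theorem 1.1 is*
$$\|x\|=\max\Big\{\theta\|x\|_2,\ \max_{a\in\mathcal A^R}S_{(a,0)}(x)\Big\}.$$

Each $S_a$ is a seminorm bounded by $\|\cdot\|_2$. So this is a norm, and $\theta\|x\|_2\le\|x\|\le\|x\|_2$.

## 3 Lower Bound

We prove a communication lower bound. There are $P\ge2$ players with inputs $y_1,\dots,y_P\in\mathbb{Z}^n$, who want to estimate the norm of $x=\sum_jy_j$. They write messages of fixed lengths on a blackboard, in a fixed order. We write $y_{-j}$ for all inputs except $y_j$. Distances between distributions are in total variation.

**The instance.** Choose $a_1,\dots,a_R$ independently and uniformly. In the YES case $a_{R+1}=0$, and in the NO case it is a fixed nonzero address. Choose $w$ uniformly from $\mathcal C(a_1,\dots,a_{R+1})$.

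Let $\gamma$ be the distribution on $\mathbb{Z}$ with $\gamma(v)\propto\lambda^{|v|}$, where $\lambda=q^{-4}$. Its variance is at most $8\lambda$. Draw $g^1,\dots,g^R\sim\gamma^n$ independently and set
$$x=e_w+g^1+\dots+g^R.$$
With $L=n^{R+3}$, draw $y_1,\dots,y_{P-1}$ uniformly from $[L]^n$, and let $y_P=x-\sum_{j<P}y_j$.

**Lemma 3.1.** *With probability at least $0.99$, we have $\|x\|\ge\frac34\sqrt N$ in the YES case and $\Delta\|x\|\le\frac38\sqrt N$ in the NO case.*

*Proof.* By Lemma 2.3(3), $\|e_w\|$ equals $\sqrt N$ in the YES case and $\theta\sqrt N$ in the NO case. The noise has expected squared Euclidean norm at most $8R\lambda n\le8RN/q^2$. Its norm therefore exceeds $\theta\sqrt N/2$ with probability at most $32R/(q\theta)^2\le0.01$. □

**Hybrids.** Fix either value of $a_{R+1}$. We vary the distribution of $w$ given the addresses, and leave the rest of the experiment unchanged. Let $\mu_r$ be uniform on $\mathcal C(a_1,\dots,a_r)$, and let $\mu_0$ be uniform on all words.

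For $1\le r\le R$, both $\mu_r$ and $\mu_{r+1}$ are products over the level-$(r+1)$ groups. We pass from one to the other by switching one group at a time, in a fixed order of names. This gives a sequence of *hybrids* from $\mu_1$ to $\mu_{R+1}$ with at most $n$ steps. We place $\mu_0$ at the start of the sequence.

Let $\eta=n^{-R-1}$. In the *ideal experiment for player $j$*, we draw $y_{-j}$ independently of the addresses, word and noise, from its distribution when $x=0$. We then set $y_j=x-\sum_{i\ne j}y_i$.

**Lemma 3.2.** *For every hybrid and every player, the real and ideal experiments are within distance $\eta$.*

*Proof.* They coincide for $j=P$. For $j<P$, the tuple $y_{-j}$ depends on $x$ only through $y_j-x$. Given $x$, this is within distance $\|x\|_1/L$ of uniform on $[L]^n$. Also $\mathbb{E}\|x\|_1\le n$. □

Fix a deterministic protocol that writes at most $s=n^{1-1/(2\Delta)}$ bits. At a given moment, let $\tau$ be the transcript so far, and define
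$$V_j^r=(a_1,\dots,a_R,\ \tau,\ y_{-j},\ g^{r+1},\dots,g^R),\qquad\delta_r=2\eta(4n)^r.$$

**Definition 3.3.** *Player $j$ has **depth $r$** at a given moment if, under every hybrid from $\mu_r$ onward, the distribution of $V_j^r$ is within $\delta_r$ of its distribution under $\mu_r$.*

By Lemma 3.2, every player starts with depth $0$. A player keeps its depth while it is silent, because the other players' messages are functions of $\tau$ and $y_{-j}$. The following is the key lemma.

**Lemma 3.4.** *Let $1\le r\le R$. If some player has depth $r-1$, then at the same moment every player has depth $r$.*

*Proof.* Let player $i$ have depth $r-1$. It also has depth $r$, by the triangle inequality and $2\delta_{r-1}\le\delta_r$. Fix $j\ne i$, and let $\nu,\nu'$ be consecutive hybrids from $\mu_r$ onward. There are at most $n$ such pairs, so it suffices to show that their distributions of $V_j^r$ are within
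$$\delta_{r-1}+5\eta\le4\delta_{r-1}.\tag{3}$$
The two hybrids differ on one group $G$, with a fixed name $(t^*,u^*)$ and a level $r'+1$, where $r\le r'\le R$.

*Step 1: a function of $V_i^{r-1}$.* The inputs that produce a transcript $\tau$ form a product set. Let $A_\tau$ be its $j$th factor. For a fresh $\tilde g\sim\gamma^n$, define
$$F_\tau(c)=\Pr[c+\tilde g\in A_\tau],\qquad b=y_j-g^r.$$

Given $a_1,\dots,a_{r'-1}$, identify the coordinates of each level-$r'$ group with $\mathbb{F}_q^{r'+1}$. A *pattern* is a vector $v\in\{-1,0,1\}^{\mathbb{F}_q^{r'+1}}$. For $\alpha\in\mathbb{F}_q$ and $z\in Z$, let
$$\xi^v_{\alpha,z}=\prod_{l}\frac{\gamma(\tilde g_l-v_l)}{\gamma(\tilde g_l)}-1,$$
where $l$ ranges over the coordinates of the level-$r'$ group named $(\alpha,t^*,z)$. These variables have mean zero, and different pairs $(\alpha,z)$ use disjoint coordinates of $\tilde g$. Moreover,
$$\Lambda^{-1}\le1+\xi^v_{\alpha,z}\le\Lambda,\qquad\text{where }\Lambda=\lambda^{-q^{R+1}}.$$

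By (2), the children of $G$ correspond to $z_\alpha=u^*+a_{r'}(\alpha)$. Define
$$\Psi=\sum_{\substack{I\subseteq\mathbb{F}_q\\|I|>k}}\ \sum_{(v_\alpha)_{\alpha\in I}}\Big|\mathbb{E}_{\tilde g}\Big[\prod_{\alpha\in I}\xi^{v_\alpha}_{\alpha,z_\alpha}\ \Big|\ b+\tilde g\in A_\tau\Big]\Big|,$$
where the inner sum is over all tuples of patterns, and
$$\Phi=\min\{1,2\Lambda^q\Psi\}\cdot\mathbf 1[F_\tau(b)\ge\eta2^{-s}].$$
Then $\Phi\in[0,1]$ is a function of $(a_1,\dots,a_{r'},\tau,y_j,g^r)$. Since $j\ne i$, it is a function of $V_i^{r-1}$.

*Step 2: $\Phi$ bounds the distance.* Work in the ideal experiments for player $j$. Let $\Omega$ consist of the addresses, $y_{-j}$, the word outside $G$, and all noise layers except $g^r$. It has the same distribution under $\nu$ and $\nu'$, and $(\Omega,\tau)$ determines $V_j^r$.

Let $p$ and $p'$ be the conditional distributions of $\tau$ given $\Omega$ under the two hybrids. The distance between the two distributions of $(\Omega,\tau)$ is
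$$\mathbb{E}_\nu\big(1-p'(\tau)/p(\tau)\big)_+.\tag{4}$$

Fix an outcome of the experiment under $\nu$. Replacing its word on $G$ by another word $w'$ shifts $b$ by a vector $v$. On child $\alpha$, this shift is a pattern $v_\alpha$ that depends only on the restriction of $w'$ to that child. The probabilities $p(\tau)$ and $p'(\tau)$ are the averages of $F_\tau(b+v)$ when $w'$ is drawn according to $\nu$ and $\nu'$, respectively. A change of variables gives
$$\frac{F_\tau(b+v)}{F_\tau(b)}=\mathbb{E}_{\tilde g}\Big[\prod_{\alpha\in\mathbb{F}_q}\big(1+\xi^{v_\alpha}_{\alpha,z_\alpha}\big)\ \Big|\ b+\tilde g\in A_\tau\Big].$$
In particular, $p(\tau)\ge\Lambda^{-q}F_\tau(b)$.

Now expand the product. By Lemma 2.3(2), a term involving at most $k$ children has the same average under both hybrids. The remaining terms give $|p(\tau)-p'(\tau)|\le2\Psi F_\tau(b)$. So the integrand in (4) is at most $\min\{1,2\Lambda^q\Psi\}$.

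Given $\Omega$ and the word, each possible transcript has probability $F_\tau(b)$, and there are at most $2^s$ transcripts. Hence $\Pr[F_\tau(b)<\eta2^{-s}]\le\eta$, and (4) is at most $\eta+\mathbb{E}_\nu\Phi$.

We return to the real experiments with three uses of Lemma 3.2: one for each hybrid and one for the expectation of $\Phi$. The distance between the real distributions of $V_j^r$ is thus at most
$$4\eta+\mathbb{E}_\nu\Phi\le4\eta+\delta_{r-1}+\mathbb{E}_{\mu_{r-1}}\Phi.\tag{5}$$
The last inequality holds because player $i$ has depth $r-1$.

*Step 3: averaging over the address.* Under $\mu_{r-1}$, the address $a_{r'}$ is independent of $(a_1,\dots,a_{r'-1},\tau,b)$. Fix the latter, with $F_\tau(b)\ge\eta2^{-s}$. The $z_\alpha$ are then independent and uniform in $Z$.

Put $\kappa=s+\log(1/\eta)$. Since $|Z|>n/q^{R+3}$, for large $n$ we have $\kappa/|Z|\le n^{-1/(3\Delta)}$. By Lemma A.1, each term of $\Psi$ has expectation at most
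$$2\big(C_0\Lambda\sqrt{\kappa/|Z|}\big)^{|I|}\le2(C_0\Lambda)^q\,n^{-k/(6\Delta)}=2(C_0\Lambda)^q\,n^{-R-2}.$$
There are at most $2^q3^{q^{R+2}}$ terms. By (1), this number and $(C_0\Lambda)^q$ are both $n^{o(1)}$. Hence $\mathbb{E}_{\mu_{r-1}}\Phi\le n^{-R-2+o(1)}\le\eta$, and (5) gives (3). □

**Theorem 3.5.** *Suppose a public-coin protocol writes at most $n^{1-1/(2\Delta)}$ bits. Suppose also that its speaking order can be cut into $R+1$ intervals, each omitting some player. Then the distributions of the coins and transcript in the YES and NO cases are within distance $O(1/n)$.*

*Proof.* Fix the coins and number the intervals $0,\dots,R$. If every player has depth $r$ at the start of interval $r$, then the omitted player still has depth $r$ at its end. For $r<R$, Lemma 3.4 then gives every player depth $r+1$.

So some player ends with depth $R$. In both cases, the transcript is therefore within $\delta_R=O(1/n)$ of its distribution under $\mu_R$. That distribution does not depend on $a_{R+1}$. □

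To handle measurements of unlimited precision, we use the following simulation.

**Lemma 3.6.** *Suppose $P=O(1)$ and the inputs have entries of magnitude $n^{O(1)}$. Let $h\sim\mathcal N(0,n^{-2}I)$. An $R$-round algorithm with $m\le n$ measurements can be simulated on $x+h$, up to distance $o(1)$, by a public-coin protocol with $O(m\log n)$ bits in which the players speak in order $R$ times.*

*Proof.* By Gram–Schmidt, assume that all rows over all rounds are orthonormal. Given $x$ and the earlier answers, the next answer is then distributed as $A_rx+\mathcal N(0,n^{-2}I)$.

Each player writes $A_ry_j$ rounded to multiples of $n^{-3}$, padded to a fixed length. The players sum these vectors and add public Gaussian noise. Rounding moves the mean by at most $P\sqrt m\,n^{-3}$, which costs distance $O(n^{-3/2})$ per round. □

*Proof of Theorem 1.1(2).* Take $P=R+1$. The order $1,\dots,P$, repeated $R$ times, splits into $R+1$ intervals of $R$ messages. Each interval omits a player.

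With probability $1-o(1)$, all input entries have magnitude at most $n^{R+4}$. A player with a larger entry may send anything. The players can simulate an $R$-pass algorithm on the stream $y_1,\dots,y_P$ by writing its memory states. They can simulate a measurement algorithm by Lemma 3.6, where $\|h\|\le1$ with probability $1-o(1)$.

If the algorithm costs less than $n^{1-1/\Delta}$, either protocol writes at most $n^{1-1/(2\Delta)}$ bits. By Lemma 3.1, the estimate exceeds $\sqrt N/2$ with probability at least $0.73$ in the YES case and at most $0.27$ in the NO case. This contradicts Theorem 3.5. □

With $P=2$, Theorem 3.5 also applies to two parties who exchange $R$ messages, after which the receiver announces the YES or NO answer. In particular, it covers nonlinear sketches for estimating distances.

## 4 Upper Bound

### 4.1 Preliminaries

Let $J=8/\theta^2$.

**Lemma 4.1.** *For $x\ne0$ and each $r$, at most $J$ sequences $a\in\mathcal A^r$ have $S_a(x)\ge\theta\|x\|_2/2$.*

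*Proof.* Suppose there are $j$ such sequences, and let $f_1,\dots,f_j$ be the unit vectors $e_w/\sqrt N$ of their maximizing words. Each has inner product at least $\theta\|x\|_2/2$ with the vector $(|x_l|)_l$. By Cauchy–Schwarz and Lemma 2.3(3),
$$j^2\theta^2/4\le\Big\|\sum_if_i\Big\|_2^2\le j+j^2\theta^2/8.$$
Hence $j\le8/\theta^2$. □

**Lemma 4.2.** *Given $a_1,\dots,a_{r-1}$, one can nonadaptively read $O(\epsilon^{-2}\theta^{-2}q^{r+2}\log n)$ coordinates and, with probability $1-1/n$, estimate $S_{(a_1,\dots,a_r)}(x)$ to within $\epsilon\theta\|x\|_2/4$ for all $a_r$ simultaneously.*

*Proof.* The $M=N/q^r$ groups of level $r$ do not depend on $a_r$. The code is a product over these groups, so $S_a(x)=\sum_GS_{a,G}(x)$, where $S_{a,G}$ depends only on $a$ and the coordinates in $G$. By Cauchy–Schwarz,
$$0\le S_{a,G}(x)\le\|x_G\|_2/\sqrt M.$$
For a uniform group $G$, the variable $MS_{a,G}(x)$ thus has mean $S_a(x)$ and second moment at most $\|x\|_2^2$.

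Take the median of $O(q\log n)$ means, each over $O(\epsilon^{-2}\theta^{-2})$ independent groups. This has the required accuracy except with probability $n^{-q-1}$. Use the same groups for all $a_r$, and take a union bound over $|\mathcal A|\le n^q$ addresses. □

### 4.2 Algorithm

**Algorithm 4.1: $(R+1)$-round norm estimation**

1. Let $\mathcal L_0$ contain only the empty sequence.
2. In round $r=1,\dots,R$, apply Lemma 4.2 to each sequence in $\mathcal L_{r-1}$. Let $\mathcal L_r$ consist of the $J$ extensions with the largest estimates.
3. In round $R+1$, use Lemma 4.2 to obtain $\hat S_{(a,0)}$ for each $a\in\mathcal L_R$. Also use Theorem B.1(a) to obtain $E_2=(1\pm\epsilon/4)\|x\|_2$ with probability $0.9$.
4. Return $\max\{\theta E_2,\ \max_{a\in\mathcal L_R}\hat S_{(a,0)}\}/(1-\epsilon/4)$.

*Proof of Theorem 1.1(1).* All estimates are accurate with probability at least $0.9-(R+1)J/n\ge3/4$. Assume that they are.

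Suppose $\|x\|=S_{(a,0)}(x)>\theta\|x\|_2$. By Lemma 2.3(1), every prefix of $a$ has value above $\theta\|x\|_2$. When it is considered, its estimate therefore exceeds $\frac34\theta\|x\|_2$. Any extension with an estimate that large has value at least $\theta\|x\|_2/2$, and by Lemma 4.1 there are at most $J$ of these. So every prefix is retained, and $a\in\mathcal L_R$.

Whichever term attains the norm, the maximum in step 4 is thus $(1\pm\epsilon/4)\|x\|$. The output is a $(1+\epsilon)$-approximation. The number of measurements is
$$O(J\epsilon^{-2}\theta^{-2}q^{R+3}\log n)=O(\epsilon^{-2}\Delta^{3R+13}\log n).$$
In a stream, each sampled coordinate needs an index and a counter of $O(\log n)$ bits. Between passes, we enumerate the extensions and keep the best $J$, within the same space bound. □

## 5 Removing Adaptivity

The parameters in this section are independent of those above.

### 5.1 Upper Bound

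*Proof of Theorem 1.2.* Assume that the algorithm makes exactly $m\le n$ orthonormal queries. By John's theorem, we may first choose coordinates so that $\|x\|\le\|x\|_2\le\sqrt n\|x\|$.

Call a seminorm $\psi$ *admissible* if $\psi\ge\|\cdot\|$ and $\psi(x)=\mathbb{E}|\langle\zeta,x\rangle|$ for a bounded random vector $\zeta$. We claim that for every finitely supported distribution $\mu$ on the unit ball, some admissible $\psi$ satisfies
$$\mathbb{E}_{v\sim\mu}\psi(v)\le K:=O(Dm\log^2n).\tag{6}$$

This claim implies the theorem. Take a finite subset $V$ of the ball whose convex hull contains the ball of radius $1/2$. Admissible seminorms form a convex set, so (6) and a separating hyperplane in $\mathbb{R}^V$ give one with $\max_V\psi\le2K$. Thus $\|x\|\le\psi(x)\le4K\|x\|$ for all $x$. By the uniform law of large numbers, $\psi(x)$ is within a factor $2$ of $\|Wx\|_1$ for a finite matrix $W$. Apply Theorem B.1(b) to $Wx$.

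*Noise built from $\mu$.* Let $H=\lceil\log n\rceil$, and let $b=O(m\log n)$ be an integer with $H(2n)^me^{-b/8}\le0.01$. For $l=1,\dots,H$, draw $b2^l$ independent samples $v_{l,i}\sim\mu$, and put
$$\Sigma=\frac In+\sum_{l,i}\frac{v_{l,i}v_{l,i}^\top}{(Hb2^l)^2}.$$
Then $I/n\preceq\Sigma\preceq2nI$. By the triangle inequality, $w\sim\mathcal N(0,\Sigma)$ has $\mathbb{E}\|w\|\le2$.

Run the algorithm on $w$. Let $A$ be its query matrix, $y=Aw$, and $M=A\Sigma A^\top$. Draw $z\sim\mathcal N(0,M^{-1})$ and set $\zeta=A^\top z$. Note that $\mathbb{E}\,\zeta^\top\Sigma\zeta=m$.

*The vector $\zeta$ detects large inputs.* Fix $\Sigma$ and a vector $u$ with $\|u\|=81D$. Since $\Pr[\|w\|\le40]\ge0.95$, the output is at most $40D$ with probability at least $0.7$ on $w$, and at most $0.3$ on $w+u$.

Orthonormalize the queries successively in the inner product given by $\Sigma$, obtaining $o_1,\dots,o_m$. Given the past, the answer to $o_t$ is $\mathcal N(0,1)$ on $w$ and $\mathcal N(\langle o_t,u\rangle,1)$ on $w+u$. Let
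$$\rho^2=\sum_t\langle o_t,u\rangle^2=(Au)^\top M^{-1}Au.$$
Consider a third process that uses the shifted means until their running sum of squares would exceed $0.16$, and uses mean zero from then on. Its relative entropy from the process on $w$ is at most $0.08$, so by Pinsker's inequality their distance is at most $0.2$. It agrees with the process on $w+u$ on all transcripts with $\rho\le0.4$. Hence, on input $w$,
$$0.7\le\Pr[\rho>0.4]+0.2+0.3.$$
Given the transcript, $\langle\zeta,u\rangle\sim\mathcal N(0,\rho^2)$. Therefore
$$\Pr[|\langle\zeta,u\rangle|\ge0.2]\ge0.12.\tag{7}$$

*The vector $\zeta$ is small on $\mu$.* First let $\zeta$ be a fixed vector. Let $t_l$ be the largest number with $\Pr_\mu[|\langle\zeta,v\rangle|\ge t_l]\ge2^{-l}$. By a Chernoff bound, except with probability $He^{-b/8}$, each level $l$ has at least $b/2$ samples reaching $t_l$. In that case $\zeta^\top\Sigma\zeta\ge\sum_l(2^{-l}t_l)^2/(2bH^2)$, and so
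$$\mathbb{E}_\mu|\langle\zeta,v\rangle|\le\sum_l2^{-l}t_l+2^{-H}\sqrt n\|\zeta\|_2\le\big(\sqrt{2bH^3}+1\big)\sqrt{\zeta^\top\Sigma\zeta}.\tag{8}$$

The actual $\zeta$ depends on the samples, but it is a function of $(y,z)$ and the algorithm's coins. Given the samples and coins, the chain rule shows that $(y,z)$ has density
$$(2\pi)^{-m}\exp\big(-\tfrac12y^\top M^{-1}y-\tfrac12z^\top Mz\big),$$
where $M$ depends on $y$. This is at most $(2n)^m$ times the density of $\mathcal N(0,2nI_{2m})$, which does not depend on the samples. Thus (8) fails with probability at most $H(2n)^me^{-b/8}\le0.01$.

Replace $\zeta$ by zero if (8) fails or if $\zeta^\top\Sigma\zeta>100m$. This happens with probability at most $0.02$. Now $\zeta$ is bounded, and $\mathbb{E}_\mu|\langle\zeta,v\rangle|=O(m\log^2n)$ always. By (7), $\mathbb{E}|\langle\zeta,u\rangle|\ge0.02$ whenever $\|u\|=81D$. Scaling by $O(D)$ proves (6). □

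### 5.2 Lower Bound

We now construct the norm of Theorem 1.3. Set
$$\theta=\frac1{4\Delta},\qquad J=80/\theta,\qquad T=J\lceil10\log n\rceil,\qquad Q=6J^2.$$
Let $q$ be the least power of $4$ with $q\ge\theta^{-2}$. Let $Z$ be the largest field of characteristic $2$ with $TQq|Z|\le n$, and put $d=q|Z|$.

View $x$ as $TQ$ *rows* $x_{j,v}\in\mathbb{R}^{[q]\times Z}$, indexed by $(j,v)\in[T]\times[Q]$. Leftover coordinates are included by taking a maximum with their Euclidean norm. They are zero in the hard instance and are estimated by Theorem B.1(a), so we omit them below.

Identify $[q]$ with a subset of $Z$. An *address* is now a polynomial $a$ over $Z$ of degree at most $3$, so there are at most $n^4$ addresses. An address splits each row into groups $\{(t,u+a(t)):t\in[q]\}$, for $u\in Z$. Let $U_a$ apply the orthogonal Walsh–Hadamard transform to each group.

Assign to each address $T$ rows $(j,h_a(j))$, one for each $j$, so that
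$$\text{any }i\le J\text{ addresses together use at least }iT-iT/J\text{ rows.}\tag{9}$$
Random functions $h_a$ achieve this. Indeed, expose the $iT$ choices for a fixed set of $i$ addresses in order. Each repeats an earlier row with conditional probability at most $J/Q$. So $iT/J$ repetitions have probability at most $(eJ^2/Q)^{iT/J}\le n^{-10i}$, and there are at most $n^{4i}$ such sets.

Write $\rho_{j,v}=\|x_{j,v}\|_2$, and define
$$B=\max_j\sum_v\rho_{j,v},\qquad M_a=\frac1T\sum_j\rho_{j,h_a(j)},\qquad S_a=\frac1{T\sqrt d}\sum_j\|U_ax_{j,h_a(j)}\|_1.$$
Then $S_a\le M_a\le B$. The norm is $\|x\|=\max\{\theta B,\max_aS_a\}$.

**Lemma 5.1.** *This norm can be $2$-approximated in two rounds with $O(\Delta\log^3n)$ measurements.*

*Proof.* Assume $x\ne0$. Fewer than $J$ addresses have $M_a>\theta B/40$. Otherwise $J$ of them would have $\sum_aTM_a>2TB$, while (9) bounds this sum by $TB+TB$.

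The first round is a form of precision sampling [AKO11]. Let $Y_{j,v}=\langle g_{j,v},x_{j,v}\rangle/g'_{j,v}$, with independent standard Gaussian vectors $g_{j,v}$ and scalars $g'_{j,v}$. The $Y_{j,v}$ are linear in $x$, and are independent Cauchy variables with scales $\rho_{j,v}$.

For each $j$, measure $O(\log n)$ independent copies of $\sum_vY_{j,v}$. By Theorem B.1(b), this gives $\hat B\in[B,2B]$ with probability $1-o(1)$.

Take one more copy of $Y$. Truncating the standard Cauchy variables at $n^2$ and applying Markov's inequality shows that $\|Y\|_1=O(TB\log n)$ with probability $0.99$. In that case, $O(T\log^2n)$ further measurements in the same round give $\|\hat Y-Y\|_\infty\le B$ with probability $1-o(1)$, by Theorem B.1(c).

Mark a row if $|\hat Y_{j,v}|\ge2\hat B$. Rows with $|Y_{j,v}|\ge5B$ are marked, and rows with $|Y_{j,v}|<B$ are not. For $t\ge B$,
$$\Pr[|Y_{j,v}|\ge t]=\tfrac2\pi\arctan(\rho_{j,v}/t)\in[\rho_{j,v}/(2t),\ \rho_{j,v}/t].$$
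List the addresses with at least $\theta T/20$ marked rows. Apply Chernoff bounds at $t=5B$ and $t=B$, and a union bound over addresses. Except with probability $o(1)$, the list contains every $a$ with $M_a\ge\theta B$ and no $a$ with $M_a\le\theta B/40$. Abort if it has more than $J$ members.

Each $S_a$ is the $\ell_1$ norm of a linear image of $x$. In the second round, obtain $\hat S_a\in[S_a,2S_a]$ for each listed address with $O(\log n)$ measurements. Return the maximum of these estimates and $\theta\hat B$. Every unlisted address has $S_a<\theta B$, so the output lies in $[\|x\|,2\|x\|]$. □

**Lemma 5.2.** *For small enough $c>0$ and $\Delta\le n^c$, a one-way protocol that $\Delta$-approximates the norm of the sum of two integer vectors, with entries of magnitude $O(n^3)$, uses more than $n^{0.4}$ bits.*

*Proof.* Choose $a$ uniformly, and let $f$ vanish outside the rows of $a$. Fill the groups in those rows independently, as follows.

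- In the NO case, use a uniform row of the $\pm1$ Hadamard matrix, times a uniform sign.
- In the YES case, also multiply entrywise by a fixed $\pm1$ vector whose orthogonal Hadamard transform has entries $\pm1$. A tensor power of $(1,1,1,-1)$ has this property.

Both distributions on a group are $3$-wise independent and unbiased.

In the YES case, $\|f\|=S_a=\sqrt d$. In the NO case, $B=\sqrt d$ and $S_a=\sqrt{d/q}$, while (9) gives $S_{a'}\le2\sqrt d/J$ for $a'\ne a$. So $\|f\|=\theta\sqrt d$.

Add noise $g$ with independent entries drawn from $\gamma(v)\propto\lambda^{|v|}$, where $\lambda=\theta^2/(3200TQ^2)$. By Markov's inequality, $\|g\|\le\sqrt Q\|g\|_2\le\theta\sqrt d/2$ with probability $0.99$. A $\Delta$-approximation of $\|f+g\|$ therefore distinguishes the cases.

Let $L=n^3$. Alice receives a uniform $y\in[L]^n$, and Bob receives $f+g-y$. With probability $1-o(1)$ we have $y-f-g\in[L]^n$, so Bob's input can be recovered from its residue modulo $L$. We may thus work in $\mathbb{Z}_L^n$.

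Fix the coins, and let $\tau$ be Alice's message, of length $s\le n^{0.4}$. Let $A_\tau$ be the set of her inputs that produce it, and let $F_\tau(b)=\Pr[b+g\in A_\tau]$. The pair $(\tau,y-g)$ has distribution $\pi(\tau,b)=L^{-n}F_\tau(b)$, which does not depend on $a$. Given $a$, Bob's view $(\tau,y-f-g)$ has distribution $\mathbb{E}_f\,\pi(\tau,\cdot+f)$.

Switch one group $G$ at a time from NO to YES. Let $D_l$ be the difference operator for translation by $2$ in coordinate $l$, and let $D_I=\prod_{l\in I}D_l$. With $X=\{l\in G:f_l=1\}$, translation by $f_G$ is a fixed translation composed with
$$\prod_{l\in X}(1+D_l)=\sum_{\substack{I\subseteq X\\|I|\le3}}D_I+\sum_{\substack{I\subseteq X\\|I|=4}}D_I\prod_{\substack{l\in X\\l>\max I}}(1+D_l).$$
The first sum has the same expectation in both cases. Translations commute and preserve the $\ell_1$ norm. So the switch costs distance at most $\sum_{I\subseteq G,|I|=4}\|D_I\pi\|_1$.

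The variables $\xi_l=\gamma(g_l-2)/\gamma(g_l)-1$ are independent, have mean zero, and are bounded by $\lambda^{-2}$. By a change of variables,
$$\|D_I\pi\|_1=\mathbb{E}_{(\tau,b)\sim\pi}\Big|\mathbb{E}_g\Big[\prod_{l\in I}\xi_l\ \Big|\ b+g\in A_\tau\Big]\Big|.$$
Under $\pi$, we have $F_\tau(b)\ge2^{-s}n^{-2}$ except with probability $n^{-2}$.

Fix a row, a label $u\in Z$, and four values of $t$. Over the choice of $a$, the four locations $u+a(t)$ are independent and uniform. By Lemma A.1, the corresponding set $I$ satisfies
$$\mathbb{E}_a\|D_I\pi\|_1\le\lambda^{-8}\Big(n^{-2}+2C_0^4(s+2\log n)^2/|Z|^2\Big).$$
Sum this over all rows, whether or not they belong to $a$, and over all labels and quadruples. There are at most $nq^4$ terms, so the total distance is at most
$$(\Delta\log n)^{O(1)}\,(s+2\log n)^2/n.$$
For small enough $c$ this is $o(1)$, so Bob cannot distinguish the cases. □

*Proof of Theorem 1.3.* Lemma 5.1 gives the algorithm. A one-pass algorithm gives a one-way protocol, so Lemma 5.2 bounds its space. By Lemma 3.6, $m$ nonadaptive measurements give a one-way protocol with $O(m\log n)$ bits. The added Gaussian vector has norm at most $1$ with probability $1-o(1)$, so this protocol still distinguishes the two cases above. Hence $m=\Omega(n^{0.4}/\log n)\ge n^{1/3}$. □

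## A Appendix for Lower Bound

The following is a standard form of the level-$d$ inequality.

**Lemma A.1.** *Let $\xi_{i,z}$, for $i\in[d]$ and $z$ in a finite set $Z$, be independent with mean zero and $|\xi_{i,z}|\le\Lambda$. Let $\mathcal E$ be an event of probability at least $2^{-\kappa}$, where $\kappa\ge2$. For independent uniform $z_1,\dots,z_d\in Z$,*
$$\mathbb{E}_{z_1,\dots,z_d}\Big|\mathbb{E}\Big[\prod_i\xi_{i,z_i}\ \Big|\ \mathcal E\Big]\Big|\le2\big(C_0\Lambda\sqrt{\kappa/|Z|}\big)^d,$$
*where $C_0\ge1$ is an absolute constant.*

*Proof.* Let $f=\sum_{z\in Z^d}c_z\prod_i\xi_{i,z_i}$, and write $f=\sum_{z\in Z}\xi_{1,z}f_z$. Condition on the variables with $i>1$. The moment form of Hoeffding's inequality, followed by the triangle inequality in $L_{\kappa/2}$, gives
$$\|f\|_{L_\kappa}\le C_0\Lambda\sqrt\kappa\,\Big\|\sum_zf_z^2\Big\|_{L_{\kappa/2}}^{1/2}\le C_0\Lambda\sqrt\kappa\,\Big(\sum_z\|f_z\|_{L_\kappa}^2\Big)^{1/2}.$$
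By induction, $\|f\|_{L_\kappa}\le(C_0\Lambda\sqrt\kappa)^d\|c\|_2$.

Now take $c_z=\mathbb{E}[\prod_i\xi_{i,z_i}\mid\mathcal E]$. By Hölder's inequality,
$$\|c\|_2^2=\mathbb{E}[f\mid\mathcal E]\le\Pr[\mathcal E]^{-1/\kappa}\|f\|_{L_\kappa}\le2(C_0\Lambda\sqrt\kappa)^d\|c\|_2.$$
The average of $|c_z|$ is at most $|Z|^{-d/2}\|c\|_2$. □

## B Appendix for Upper Bound

**Theorem B.1.** *The following nonadaptive sketches of $y\in\mathbb{R}^n$ exist.*

*(a) [AMS99] With $O(\epsilon^{-2})$ measurements, one can estimate $\|y\|_2$ within a factor $1\pm\epsilon$ with probability $0.9$. In a turnstile stream this takes $O(\epsilon^{-2}\log n)$ bits.*

*(b) [Ind06] For independent standard Cauchy variables $C_i$, the sum $\sum_iC_iy_i$ is Cauchy with scale $\|y\|_1$. A fixed multiple of the median absolute value of $O(\log(1/\delta))$ independent copies lies in $[\|y\|_1,2\|y\|_1]$ with probability $1-\delta$.*

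*(c) [CM05] With $O(\epsilon^{-1}\log(n/\delta))$ measurements, one can find $\hat y$ such that $\|\hat y-y\|_\infty\le\epsilon\|y\|_1$ with probability $1-\delta$.*
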